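# Singular Sets of Dual Programs

Claude

*Autonomous unpublished manuscript*

Huard [1] showed that a solution of the dual of a convex program solves the program itself, provided that a certain matrix of second derivatives is invertible there. Under linear constraints this matrix is the Hessian of the objective function. Its invertibility is not necessary, as the function $x^4$ shows. We ask on which sets the Hessian can be singular while Huard's conclusion remains true, whatever the constraints. For smooth convex functions of $n\ge2$ variables we find a threshold at Hausdorff dimension $\lfloor n/2\rfloor+1$. Every closed set of smaller dimension occurs, and a certain compact set of exactly that dimension is not even contained in one that occurs.

The only obstruction we know of in earlier work is the classical one: if the Hessian is singular on an *open* set, the graph contains a segment [2]. In the other direction, Azagra and Ferrera [3] prescribe the set of minimizers of a smooth convex function, and Liu [4] constructs a smooth convex function on a ball whose Hessian is singular exactly on a Cantor subset of a line. Our lower bound for the threshold relies on an estimate of Zahl [5] for unions of lines. The upper bound adapts the focal map of classical hypersurface theory [6] to identities that hold only on a thin set.

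## Notations

| | |
|---|---|
| $j,\ k$ | the integers $j=\lfloor n/2\rfloor$ and $k=j+1$ |
| $f,\ H$ | a convex function on $\mathbb R^n$, at least of class $C^2$, and its Hessian |
| $S(f)$ | the *singular set* $\{x:\det H(x)=0\}$ |
| $\dim$ | Hausdorff dimension |
| $\mathbb S$ | the unit sphere of $\mathbb R^n$ |
| $Q$ | the cube $[-1,1]^j$ |

We identify $\mathbb R^{n-1}$ with the hyperplane $x_n=0$. Segments have positive length. A *copy* of a set $G$ is a set $z+rG$ with $r>0$.

## Dual programs

Let $a(x)$ be a vector of convex $C^1$ functions. As in [1] and [7], consider the following programs.

*Problem I.* Minimize $f(x)$ subject to $a(x)\le0$.

*Problem II.* Maximize $g(x,v)=f(x)+v^Ta(x)$ subject to $\nabla_xg(x,v)=0$ and $v\ge0$.

Say that $f$ has the *converse property* if, for every such $a$ and every solution $(\bar x,\bar v)$ of Problem II, the point $\bar x$ solves Problem I. This property is equivalent to strict convexity. The use of strict convexity here goes back to Mangasarian [8], and we recall the argument.

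Let $f$ be strictly convex and let $(\bar x,\bar v)$ solve Problem II. For $v\ge0$ near $\bar v$, the function $g(\cdot,v)$ has a minimizer $x(v)$, which tends to $\bar x$ as $v\to\bar v$. From
$$g(x(v),v)\le g(\bar x,\bar v)\le g(x(v),\bar v)$$
we get $(v-\bar v)^Ta(x(v))\le0$. Increasing one component of $\bar v$ at a time gives $a(\bar x)\le0$, and taking $v=(1-\varepsilon)\bar v$ gives $\bar v^Ta(\bar x)\ge0$. Thus the Kuhn–Tucker conditions hold at $\bar x$.

If $f$ is affine on a segment, it has the same gradient $t$ at two distinct points $x_0,x_1$ of the segment. Take the constraints
$$t^T(x_0-x)\le0,\qquad (x_1-x_0)^T(x-x_0)\le0 .$$
The point $x_0$ is feasible. The pair $\bar x=x_1$, $\bar v=(1,0)$ is dual feasible with value $f(x_0)$, so it solves Problem II by weak duality. But $x_1$ violates the second constraint.

## Dimension theorem

*Let $n\ge2$ and $k=\lfloor n/2\rfloor+1$.*

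1) *If $Z\subset\mathbb R^n$ is closed and $\dim Z<k$, there is a strictly convex $C^\infty$ function $f$ with $S(f)=Z$. This function has the converse property.*

2) *There is a compact set $Z_n\subset\mathbb R^n$ of dimension $k$ such that every convex $C^5$ function $f$ with $S(f)\supset Z_n$ is affine on a segment. For every such $f$ there are two linear constraints under which Problem II has a solution $(\bar x,\bar v)$ with $\bar x$ infeasible in Problem I.*

## Proof

### First half

**(a) The set $Z$ contains few segments.** Let $\Sigma\subset\mathbb R^{2n}$ be the set of pairs of endpoints of segments contained in $Z$. We show that
$$\dim\Sigma<n+1. \tag{1}$$

Choose $0<\beta<1$ and $\gamma$ with $\dim Z<\gamma<j+\beta$. Put
$$q=j+\beta,\qquad q'=q/(q-1),\qquad s=2(j-1)+\beta<n-1 .$$
A $\delta$-tube is the $\delta$-neighborhood of a unit segment. The distance between two lines is the distance between their points nearest the origin plus the sine of their angle. Zahl's estimate [5, Theorem 1.2] is the following.

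*Suppose that a family of $\delta$-tubes $T$ lies in the unit ball, and that each ball of radius $r\ge\delta$ in the space of lines contains the axes of at most $(r/\delta)^s$ of them. Then, for every $\varepsilon>0$,*
$$\Big\|\sum 1_T\Big\|_{q'}\le C(n,\varepsilon)\,\delta^{(1-j)/q-\varepsilon}\Big(\sum|T|\Big)^{1/q'} . \tag{2}$$

The deduction of (1) is a variant of [5, Section 3], included because the result is stated there for whole lines. Let $\mathcal L$ be the set of lines carrying a unit segment of $Z\cap\{|x|\le3/4\}$. Given a large $i_0$, cover $Z$ by balls of radii $2^{-i}$, $i\ge i_0$, using at most $2^{i\gamma}$ balls of radius $2^{-i}$. For each unit segment in $Z$ there is an $i$ such that the balls of radius $2^{-i}$ cover a part of it of length at least $i^{-2}$. Accordingly write $\mathcal L=\bigcup\mathcal L_i$.

Fix $i$ and put $\delta=2^{-i}$. Choose a largest subset $\mathcal P\subset\mathcal L_i$ satisfying Zahl's spacing condition. By maximality, each line of $\mathcal L_i$ lies in a ball of some radius $r\ge\delta$ containing at least $\frac12(r/\delta)^s$ members of $\mathcal P$. The Vitali covering lemma then bounds the Hausdorff content:
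$$\mathcal H^s_\infty(\mathcal L_i)\le C\delta^s\,\#\mathcal P .$$

Form tubes around the segments corresponding to $\mathcal P$. The covering balls of radius $\delta$, when doubled, have total volume at most $C\delta^{n-\gamma}$, and they cover a fraction at least $i^{-2}/C$ of each tube. Hölder's inequality and (2) give
$$\sum|T|\le Ci^{2q}\,\delta^{\,n-\gamma+1-j-\varepsilon q}.$$
Since $|T|$ is comparable to $\delta^{n-1}$,
$$\mathcal H^s_\infty(\mathcal L_i)\le Ci^{2q}\,2^{-i(q-\gamma-\varepsilon q)} .$$
For small $\varepsilon$ this is summable in $i$. Letting $i_0\to\infty$ gives $\dim\mathcal L\le s$.

After a suitable similarity, all members of $\Sigma$ near a given one span lines of the corresponding family $\mathcal L$. A pair of distinct points is determined smoothly by its line and two further parameters. Hence $\dim\Sigma\le s+2$, which proves (1).

**(b) A convex function defined by its level sets.** Fix a smooth function $h_0$ on $(0,\infty)$ with $h_0(t)=\sqrt t$ for $t\le1$, with $h_0''<0$ for $t<3$, and with $h_0'=1/4$ for $t\ge3$.

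Call a smooth function $h(\omega,t)$ on $\mathbb S\times(0,\infty)$ *admissible* if
$$h=h_0\ \text{ for }t\le1,\qquad h_{tt}\le0,\qquad \sup_t\|h_t(\cdot,t)-h_0'(t)\|_{C^2(\mathbb S)}\le\eta .$$
Such a function satisfies $\|h(\cdot,t)-h_0(t)\|_{C^2(\mathbb S)}\le\eta t$, while $h_0\ge t/4$. We fix $\eta>0$ so small that admissibility implies that $h_t\ge1/8$ and that $hI+\nabla^2_{\mathbb S}h$ is positive definite.

Then $h(\cdot,t)$ is the support function of a smooth convex body of positive curvature [9, Section 2.5]. Its boundary is parametrized by
$$X(\omega,t)=h\,\omega+\nabla_{\mathbb S}h .$$
These bodies increase strictly from the origin and exhaust $\mathbb R^n$. The derivative of $X$ in $\omega$ has image $\omega^\perp$, and $\omega\cdot X_t=h_t>0$. So $X$ is a diffeomorphism onto $\mathbb R^n\setminus\{0\}$.

Define $f(X(\omega,t))=t$ and $f(0)=0$. The function $f$ is smooth, since it equals $|x|^2$ on the unit ball. Its epigraph is given by $t\ge0$ and the inequalities $\omega\cdot x\le h(\omega,t)$, so $f$ is convex. Differentiating its definition gives
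$$\nabla f(X(\omega,t))=\omega/h_t(\omega,t).$$
It follows that
$$\operatorname{rank}H(X(\omega,t))=\begin{cases}n&\text{if }h_{tt}(\omega,t)<0,\\ n-1&\text{if }h_{tt}(\omega,t)=0.\end{cases} \tag{3}$$
If $h_{tt}(\omega,\cdot)$ vanishes on no interval, for any $\omega$, then $\nabla f$ is injective and $f$ is strictly convex.

**(c) The construction.** Let $U=\mathbb R^n\setminus Z$. After a translation and a dilation, $U$ contains the ball $|x|\le h_0(3)$. Let $I_1,I_2,\dots$ be the closed intervals in $[2,\infty)$ with distinct rational endpoints.

Starting from $h_0$, we construct admissible functions $h_i$, with maps $X_i$, such that:

- $\partial_t^2h_i<h_0''/2$ on $\mathbb S\times[1,2]$;
- the closure $K_i$ of $\{t\ge1,\ \partial_t^2h_i<0\}$ is compact, and $X_i(K_i)\subset U$.

The passage from $h_{i-1}$ to $h_i$ consists of two moves.

*First move.* Let $\rho(t)$ be smooth, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. For small $b,b'\in\mathbb R^n$ put
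$$\tilde h=h_{i-1}+\rho(t)\,\omega\cdot(b+tb').$$
The listed properties persist, with the same set $K_{i-1}$. For $t\ge2$ the new map is $\tilde X=X_{i-1}+b+tb'$.

Suppose that an arc $\tilde X(\omega,I_i)$ lies in $Z$. Then $\{\omega\}\times I_i$ misses $K_{i-1}$, so $\tilde h_{tt}$ vanishes near it, and the arc is a segment. Writing $I_i=[t_1,t_2]$, we have
$$\big(X_{i-1}(\omega,t_1)+b+t_1b',\ \ X_{i-1}(\omega,t_2)+b+t_2b'\big)\in\Sigma .$$
Thus $(b,b')$ belongs to the image of $\Sigma\times\mathbb S$ under a fixed smooth map. By (1), this image has dimension less than $2n$. We choose $(b,b')$ outside it, so that every arc $\tilde X(\omega,I_i)$ meets $U$.

*Second move.* By compactness of $\mathbb S$, for some $m\ge i$ the compact set
$$Y_i=\{(\omega,t):2\le t\le m,\ \operatorname{dist}(\tilde X(\omega,t),Z)\ge1/m\}$$
meets every $\{\omega\}\times I_i$. Take a small smooth function $\varphi_i\ge0$, positive on $Y_i$ and compactly supported in $\tilde X^{-1}(U)\cap\{t>1\}$. Put
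$$h_i(\omega,t)=\tilde h(\omega,t)-\int_0^t(t-\tau)\varphi_i(\omega,\tau)\,d\tau .$$
Then $K_i=K_{i-1}\cup\operatorname{supp}\varphi_i$, and the listed properties hold if $\varphi_i$ is small enough.

*Passage to the limit.* Each move can be made arbitrarily small. We require each move of step $i$ to change

- $h$ by less than $2^{-i}$ in $C^i(\mathbb S\times[1,i+2])$;
- $h_t(\cdot,t)$ by less than $2^{-i-1}\eta$ in $C^2(\mathbb S)$, for all $t$;
- $X$ on $K_l$ by less than $2^{-i-2}\operatorname{dist}(X_l(K_l),Z)$, for all $l<i$.

The limit $h$ is then admissible, and its map $X$ sends every $K_i$ into $U$. We have $h_{tt}<0$ for $t\le2$, and $h_{tt}=h_0''-\sum\varphi_i$ for $t\ge2$.

If $h_{tt}(\omega,t)<0$, then either $t\le1$ or $(\omega,t)$ lies in some $K_i$. In both cases $X(\omega,t)\in U$. Conversely, if $t\ge2$ and $X(\omega,t)\in U$, then $(\omega,t)\in Y_i$ for large $i$, so $h_{tt}(\omega,t)<0$. By (3), $S(f)=Z$.

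Finally, $h_{tt}$ is negative somewhere on each $\{\omega\}\times I_i$, so $f$ is strictly convex. This proves the first half.

### Second half

We use induction on $n$. For $n=1$ the set $Z_1=[0,1]$ forces a segment.

**(a) The set $Z_n$.** Consider the following countable family of compact sets, which we call *models*.

1. The set $Z_{n-1}\subset\mathbb R^{n-1}$.
2. The *patches* $\Gamma(Q\times[0,1])$, where
$$\Gamma(w,\tau)=(1-\tau)L_0w+\tau(L_1w+e), \tag{4}$$
the $n\times j$ matrices $L_0,L_1$ and the vector $e$ being rational. The unit coordinate segments are among these.
3. The *fans*
$$\bigcup_{i\ge1}\{Lw+\tau d_i:\ w\in Q,\ 0\le\tau\le 1/(i|d_i|)\},$$
where $L:\mathbb R^j\to\mathbb R^{n-1}$ is rational and $d_1,d_2,\dots$ are all the rational vectors with last coordinate $1$.

Each model has dimension at most $j+1=k$. Enumerate the models as $G_1,G_2,\dots$.

Start with $C_0=\{0\}$ inside the open unit ball $\Omega_0$. Form $C_i$ by adding to $C_{i-1}$ finitely many small copies of models, all inside $\Omega_{i-1}$, so that every ball of radius $1/i$ centered in $C_{i-1}$ contains an added copy of each of $G_1,\dots,G_i$.

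The set $C_i$ is compact and has dimension at most $k$. It therefore has an open neighborhood $\Omega_i\subset\Omega_{i-1}$ whose closure is covered by balls with radii satisfying $\sum r^{k+1/i}<1/i$.

Let $Z=Z_n$ be the closure of $\bigcup C_i$. It lies in the closure of each $\Omega_i$ and contains a $k$-dimensional box, so $\dim Z=k$. By construction,
$$\text{for every open set }O\text{ meeting }Z,\text{ the set }Z\cap O\text{ contains a copy of every model.} \tag{5}$$

Suppose now that $f$ is strictly convex, of class $C^5$, and that $S(f)\supset Z$. We derive a contradiction.

**(b) The kernel field.** Let $H'$ be the leading $(n-1)\times(n-1)$ block of $H$. It cannot be singular throughout $Z$. Otherwise the restriction of $f$ to a hyperplane $x_n=\text{const}$ carrying a copy of $Z_{n-1}$ would contradict the induction hypothesis.

So $H'$ is positive definite on an open set $O$ meeting $Z$. We write $\doteq$ for equality on $Z\cap O$. Such equalities may be differentiated:
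$$\phi\in C^1(O),\quad \phi\doteq0\qquad\Longrightarrow\qquad d\phi\doteq0 . \tag{6}$$
Indeed, $\partial\phi/\partial x_i$ vanishes on every segment of $Z\cap O$ parallel to the $i$-th axis, and by (5) these segments are dense in $Z\cap O$.

Let $\xi(x)$ be the vector with last coordinate $1$ which is annihilated by the first $n-1$ rows of $H(x)$. It is of class $C^3$, and $H\xi\doteq0$. Its derivative $A=D\xi$ maps $\mathbb R^n$ into $\mathbb R^{n-1}$.

By (6), $D^3f[\xi,\cdot,\cdot]+HA\doteq0$, so $HA$ is symmetric on $Z\cap O$. Therefore $HA\xi\doteq A^TH\xi\doteq0$. Since $H$ is injective on $\mathbb R^{n-1}$,
$$A\xi\doteq0. \tag{7}$$
Moreover, on $Z\cap O$ the restriction $A'$ of $A$ to $\mathbb R^{n-1}$ is self-adjoint for the scalar product $H'$. In particular it is diagonalizable over the reals.

**(c) No segment of $Z\cap O$ starts at a point $x$ in the direction $\xi(x)$.** Suppose that $x+\tau e$ describes such a segment, with $e=\xi(x)$. By (7), the function $y(\tau)=\xi(x+\tau e)-e$ satisfies
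$$dy/d\tau=Ae=-Ay,\qquad y(0)=0 .$$
Hence $y=0$. So $He=0$ along the segment and $f$ is affine there, contrary to assumption.

**(d) At each $z\in Z\cap O$, some eigenvalue of $A'$ has multiplicity greater than $j$.** Suppose not. Take an eigenbasis $u_1,\dots,u_{n-1}$, ordered by eigenvalue, so that $u_i$ and $u_{i+j}$ have different eigenvalues. Let $V$ be spanned by the $j$ vectors
$$u_i+u_{i+j}\quad(i\le n-1-j),\qquad u_i\quad(n-1-j<i\le j).$$
Then $V+A'V=\mathbb R^{n-1}$. This condition is open. We may therefore suppose that $V$ is the image of a rational matrix $L$, and that the condition holds at all points near $z$.

Take a copy $z'+rG\subset Z\cap O$, close to $z$, of the fan $G$ belonging to $L$. The map
$$w\longmapsto \xi(z'+rLw)\pmod V$$
takes values in the quotient of the hyperplane $x_n=1$ by $V$, and it is a submersion at $w=0$. The classes of the $d_i$ are dense in that quotient. So there are $w$ interior to $Q$, an index $i$, and $\hat w\in\mathbb R^j$ such that $\xi(x)=d_i+L\hat w$ at the point $x=z'+rLw$.

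For small $\tau\ge0$,
$$x+r\tau\xi(x)=z'+r\big(L(w+\tau\hat w)+\tau d_i\big)\in Z,$$
which contradicts (c). For $n=2$ the proof ends here, since $A'$ then has order $1=j$.

**(e) The multiple eigenvalue.** Because $2j\ge n-1$, the eigenvalue in (d) is unique. Choose $z\in Z\cap O$ at which its multiplicity $\mu$ is least, and translate $z$ to the origin. Put $c=n-1-\mu$, so that $\mu\ge2$ and $0\le c<j$. From now on we shrink $O$ around $z$ as needed.

Let $E(x)$ be the spectral projection of $A'(x)$ for the $\mu$ eigenvalues near this one, and put $\lambda=\mu^{-1}\operatorname{tr}(A'E)$. Both are of class $C^2$. There are only $c<j$ other eigenvalues. Hence (d) and the minimality of $\mu$ show that the $\mu$ eigenvalues coincide on $Z\cap O$, and
$$(A'-\lambda)E\doteq E(A'-\lambda)\doteq0 .$$

Let $u$ be a $C^1$ field with values in $\operatorname{im}E$. Differentiate $(A-\lambda)u\doteq0$ in a direction $y$, using (6), and apply $E$. This gives
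$$E\,D^2\xi[y,u]\doteq d\lambda(y)\,u . \tag{8}$$
If $y$ and $u$ are independent vectors of $\operatorname{im}E$, the symmetry of the left side forces $d\lambda(y)=d\lambda(u)=0$. Differentiating (7) along $u$ gives $D^2\xi[\xi,u]\doteq-\lambda^2u$, which we compare with (8). Thus
$$d\lambda\doteq0\ \text{ on }\operatorname{im}E,\qquad d\lambda(\xi)\doteq-\lambda^2 . \tag{9}$$

Define
$$F=\ker E\subset\mathbb R^{n-1},\qquad N=\mathbb R\xi\oplus\operatorname{im}E,\qquad T=\mathbb R\xi\oplus F .$$
On $Z\cap O$ the spaces $N$ and $T$ are orthogonal for the form $H$, because $H\xi=0$ and $A'$ is self-adjoint.

**(f) The focal map.** In $\mathbb R\times\mathbb R^n$ put
$$P(x)=(\lambda,\ \lambda x-\xi),\qquad p=P/(1-\lambda x_n).$$
These are homogeneous coordinates of the point $x-\xi/\lambda$, and the last coordinate of $p$ is constant. We have
$$dP(u)=d\lambda(u)\,(1,x)+\big(0,(\lambda-A)u\big).$$
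By (7) and (9), $dP\doteq0$ on $\operatorname{im}E$ and $dP(\xi)\doteq-\lambda P$. Hence $dp\doteq0$ on $N$.

For $y=(y_0,y')\in\mathbb R\times\mathbb R^n$ put $B_xy=y'-y_0x$. Then
$$B_xP=-\xi,\qquad B_x\,dP(u)=(\lambda-A)u,$$
and $\lambda-A$ is invertible on $F$. It follows that at points of $Z\cap O$ the map $dp$ has kernel $N$ and rank $c$, and that $B_x$ maps
$$W(x)=\mathbb Rp+\operatorname{im}dp$$
isomorphically onto $T(x)$.

Choose $c$ components of $p$ with independent differentials at $z$, and call them $\sigma$. (There are none if $c=0$.) Complete them to a $C^2$ chart $(\sigma,\zeta)$ on $O$. On $Z\cap O$ we have $\ker d\sigma=N$, so $\partial p/\partial\zeta\doteq0$. By (6), also $\partial^2p/\partial\sigma\,\partial\zeta\doteq0$.

Call a $C^1$ path in $Z\cap O$ a *level path* if $\sigma$ is constant on it. The vector $p$ and the columns of $\partial p/\partial\sigma$ form a basis of $W$, and we have just shown that they are constant along a level path. So $W$ is constant along it too.

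We claim that, if $O$ is small enough,
$$\text{no level path joins distinct points }x_0,x_1\text{ with }x_1-x_0\in T(x_0). \tag{10}$$

Write the tangent plane of $f$ at $x$ as the linear form
$$\ell_x(y)=y_0f(x)+\nabla f(x)\cdot B_xy .$$
Its derivative with respect to $x$, in the direction $u$, is $u^THB_xy$. Along a level path the velocity lies in $N$, while $B_xy\in T$ for $y\in W$. The derivative therefore vanishes for such $y$. Consequently $\Delta=\ell_{x_1}-\ell_{x_0}$ vanishes on $W$.

If $x_1-x_0\in T(x_0)$, choose $y\in W$ with $B_{x_0}y=x_1-x_0$. Then
$$y=(1,x_1)-(1-y_0)(1,x_0).$$
Our basis of $W(x)$ is continuous, so the inverse of $B_x|_{W(x)}$ is bounded near $z$. Thus $|y_0|<1$ when $O$ is small. From $\Delta(y)=0$ we obtain
$$\Delta(1,x_1)=(1-y_0)\,\Delta(1,x_0).$$
But strict convexity makes the left side positive and the right side negative. This proves (10).

**(g) A patch violates (10).** Let
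$$\Pi(x)u=E(z)E(x)\big(u-u_n\xi(x)\big).$$
For $x$ near $z$, this is a linear map from $\mathbb R^n$ onto $\operatorname{im}E(z)$ with kernel $T(x)$. The map $(d\sigma(z),\Pi(z))$ sends $\mathbb R^n$ onto $\mathbb R^c\times\operatorname{im}E(z)$, and its kernel is spanned by $e=\xi(z)$.

Write $w=(w',w'')\in\mathbb R^c\times\mathbb R^{j-c}$. Since $(j-c)+j\ge\mu$, there are linear maps $J_0,J_1:\mathbb R^j\to\operatorname{im}E(z)$ whose images together span that space, with $J_0$ depending only on $w''$. Choose $L_0,L_1$ such that
$$d\sigma(z)L_iw=w',\qquad \Pi(z)L_i=J_i\qquad(i=0,1).$$
The linear map
$$\Phi(w_0,w_1)=(w_1'-w_0',\ J_1w_1-J_0w_0)$$
is onto $\mathbb R^c\times\operatorname{im}E(z)$.

Define $\Gamma$ by (4) with these $L_0,L_1,e$, and take maps $\Gamma_\nu\to\Gamma$ of the same form with rational coefficients. By (5) there are $z_\nu\to z$ and $r_\nu\to0$ such that $\psi_\nu=z_\nu+r_\nu\Gamma_\nu$ maps $Q\times[0,1]$ into $Z\cap O$. Then
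$$\sigma_\nu=\frac{\sigma\circ\psi_\nu-\sigma(z_\nu)}{r_\nu}\ \longrightarrow\ w'\qquad\text{in }C^1(Q\times[0,1]). \tag{11}$$
The continuous maps
$$\Phi_\nu(w_0,w_1)=\Big(\sigma_\nu(w_1,1)-\sigma_\nu(w_0,0),\ \ \Pi(\psi_\nu(w_0,0))\big[\Gamma_\nu(w_1,1)-\Gamma_\nu(w_0,0)\big]\Big)$$
converge uniformly to $\Phi$ on $Q\times Q$. Brouwer's theorem, applied on a complement of $\ker\Phi$, gives zeros $(w_0,w_1)$ of $\Phi_\nu$ for large $\nu$, and these zeros can be taken to tend to $0$.

Put $x_0=\psi_\nu(w_0,0)$ and $x_1=\psi_\nu(w_1,1)$. Then $x_1-x_0\in T(x_0)$. The two points are distinct for large $\nu$, since $(x_1-x_0)/r_\nu\to e$.

The function $\sigma_\nu$ takes a common value $\alpha_\nu$ at $(w_0,0)$ and $(w_1,1)$, and $\alpha_\nu\to0$. By (11), for large $\nu$ and every $(w'',\tau)$, the map
$$w'\longmapsto w'-\sigma_\nu(w',w'',\tau)+\alpha_\nu$$
is a contraction of $[-1,1]^c$ into its interior. So $\{\sigma_\nu=\alpha_\nu\}$ is the graph of a $C^1$ function over the convex set $[-1,1]^{j-c}\times[0,1]$. It contains a $C^1$ path from $(w_0,0)$ to $(w_1,1)$, whose image under $\psi_\nu$ is a level path from $x_0$ to $x_1$.

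This contradicts (10), and the theorem is proved. ∎

## The case where f is only convex

Huard points to partial linearity as a cause of singularity, and it makes the Hessian singular everywhere. If we exclude partial linearity but do not ask for the converse property, the restriction on dimension disappears:

*Every closed set $Z\ne\mathbb R^n$, $n\ge2$, is the singular set of a convex $C^\infty$ function which tends to $+\infty$ at infinity and whose Hessian has rank at least $n-1$ everywhere.*

Indeed, the dimension of $Z$ was used only in the first move of the construction. Omit that move, and take $m=i+2$ in the second, without requiring $Y_i$ to meet the sets $\{\omega\}\times I_i$. The proof that $S(f)=Z$ is unchanged. The sublevel sets of $f$ are compact, so $f$ is not partially linear in any linear coordinates.

## The modified theorem for n = 2

For $n\ge3$ we have $k<n$, so $Z_n$ has Lebesgue measure zero. In the plane $k=n$, and the set $Z_2$ constructed above has interior points. It can be replaced by a much smaller one.

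*There is a compact set $Z\subset\mathbb R^2$ of area zero such that every convex $C^3$ function with $S(f)\supset Z$ is affine on a segment.*

We use a Venetian blind construction; compare [10]. The *sweep* of a set $\Lambda$ in the $(b,\theta)$-plane is
$$\{(b+\tau\theta,\tau):(b,\theta)\in\Lambda,\ 0\le\tau\le1\}.$$
Fix an integer $m\ge1$. A *test graph* is the graph $\theta=\psi(b)$ of a function on $\mathbb R$ with Lipschitz constant at most $1/2$ and $|\psi(0)|\le m$. We first find a compact set $\Lambda_m\subset[-1,1]\times\mathbb R$ which meets every test graph and whose sweep has area zero.

A *pencil* of height $s\in[0,1]$ is a set $\{(c-s\theta,\theta):\theta\in I\}$, where $I$ is a compact interval. Its *size* is the length $|I|$. The part of its sweep with $|\tau-s|\le\delta$ has area at most $|I|\delta^2$.

The equation $\theta=\psi(c-s\theta)$ has a unique solution $\theta(c,s)$, which is $1$-Lipschitz in $c$. The test graph meets the pencil exactly when $\theta(c,s)\in I$.

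To move a pencil to a height $s'$ with $|s'-s|=\delta$, cut $I$ into intervals of small radius $r$ and centers $\theta_i$. Replace the pencil by the pencils of height $s'$ with
$$c_i=c+(s'-s)\theta_i,\qquad I_i=[\theta_i-(1+\delta)r,\ \theta_i+(1+\delta)r].$$
The total size is multiplied by $1+\delta$, and the new pencils lie within $2r$ of the old one in each coordinate.

Every test graph meeting the old pencil meets a new one. For suppose that $\theta^*=\theta(c,s)$ is within $r$ of $\theta_i$. Then $\theta^*=\theta(c+(s'-s)\theta^*,s')$, whence $|\theta(c_i,s')-\theta^*|\le\delta r$ and $\theta(c_i,s')\in I_i$.

Now take finitely many pencils of height $0$ and total size $R$, contained in a bounded open set. Move them to height $1$ in $M$ equal steps. The total size stays below $3R$. After the $i$-th step, choose an open neighborhood of the pencils, inside the preceding one, whose closure sweeps area less than $3R/M^2$ in the strip $|\tau-i/M|\le1/M$. Make all later steps inside it. The closure of the last neighborhood sweeps total area less than $3R/M$.

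Begin with the pencil $\{0\}\times[-m,m]$, inside a bounded open subset of $\{|b|<1\}$. Travel up and down between the heights $0$ and $1$ indefinitely, choosing $M$ on each trip so that the bounds $3R/M$ tend to zero. The intersection of the nested closures is the required set $\Lambda_m$.

Build $Z$ as in (a) of the second half, using as models the two coordinate segments and the sweeps of all the $\Lambda_m$, and taking the closure of $\Omega_i$ to have area less than $1/i$. Then $Z$ has area zero and satisfies (5).

Suppose that $f$ is strictly convex, of class $C^3$, and that $S(f)\supset Z$. Steps (b) and (c) of the second half need only three derivatives. They provide a $C^1$ field $\xi=(\xi_1,1)$ near some $z\in Z$. Take $m>|\xi_1(z)|$, and a small copy $z'+rG\subset Z$, near $z$, of the sweep $G$ of $\Lambda_m$. The function
$$\psi(b)=\xi_1\big(z'+r(b,0)\big),\qquad |b|\le1,$$
extended by constants, has a test graph. A point where this graph meets $\Lambda_m$ gives a segment of $Z$ starting in the direction $\xi$, contrary to (c). ∎

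## Remarks

The value of $k$ can be anticipated by counting parameters. Lines in $\mathbb R^n$ depend on $2n-2$ parameters, and the kernel lines issuing from a transversal hyperplane depend on $n-1$. To meet these stably, $Z$ should carry an $(n-1)$-parameter family of lines. A $k$-plane carries $2k-2$ parameters, and $\lfloor n/2\rfloor+1$ is the least $k$ with $2k-2\ge n-1$. Steps (e) to (g) deal with the kernel fields for which this count fails, such as those whose lines pass through a common point.

The theorem determines the least dimension of a closed set which rules out the converse property for smooth functions. It does not say that all sets of that dimension or more do so. For example, $x_1^4+x_2^2+\dots+x_n^2$ is strictly convex, and its singular set is a hyperplane.

Huard's hypothesis makes sense for functions of class $C^2$, while our proof of the second half uses five derivatives. We have not determined whether the threshold is the same for the classes $C^2$, $C^3$ and $C^4$ when $n\ge3$.
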